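\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cum}{\operatorname{Cum}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\widehat f}
\newcommand{\Ga}{\mathcal G}
\newcommand{\OX}{O_{\Xi}}
\newcommand{\bl}{\boldsymbol\ell}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Gaussian approximation for the KSW estimator\\ in perturbed random fields on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

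\begin{abstract}
We determine the total variation distance between the normal law and the standardized Komatsu--Spergel--Wandelt estimator of the non-linearity parameter $f=f_{\mathrm{NL}}$. If the angular power spectrum decays like $\ell^{-\alpha}$, $\alpha>2$, and the multipoles $K\le\ell\le L$ are used, this distance has the exact order
\[
\min\Bigl\{1,\ K^{-2}+f^4+\min\{1,|f|LK^{-\alpha/2}\}\,(K^{-1}+f^2K)\Bigr\},
\]
uniformly for $1\le K\le L/2$ and bounded $f$. This gives a necessary and sufficient condition for asymptotic Gaussianity. When the condition holds, we compute the leading term of the error. For fixed $f\neq0$ we identify the non-Gaussian limits.
\end{abstract}

\section{Introduction}

In the local model of primordial non-Gaussianity, the Cosmic Microwave Background is described by a field $T=G+f(G^2-1)$ on $\mathbb S^2$, where $G$ is Gaussian and isotropic. The parameter $f=f_{\mathrm{NL}}$ is usually measured with the Komatsu--Spergel--Wandelt (KSW) estimator $\fh$ \cite{ksw}, a weighted sum of sample bispectra. Error bars rest on a normal approximation of $\fh$. This approximation needs justification, because the summands are dependent and their joint law changes with $f$.

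The question has been approached from two sides. In cosmology, Creminelli, Senatore and Zaldarriaga \cite{csz} observed that, for $f\ne0$, the power of the lowest multipoles in the given realization inflates the variance of $\fh$. Smith, Kamionkowski and Wandelt \cite{skw} found by simulation that its law becomes skewed. Both works use a flat sky and a scale-invariant spectrum. In probability, central limit theorems under Gaussianity were proved for the angular bispectrum in \cite{m06,m08,mp} and for its needlet version in \cite{lm}. The closest result to ours is due to Durastanti \cite{dur}. For $\alpha>4$, the narrow band $rL\le\ell\le L$ with $r\in(0,1/2)$, and $f=f(L)\to0$, that paper states the bound
\begin{equation}\label{eq:old}
\dTV(W,Z)\le CL^{-2},\qquad W=\frac{\fh-f}{\sqrt{\Var\fh}},\quad Z\sim\mathcal N(0,1).
\end{equation}
Its argument places $\fh$ in the third Wiener chaos, which is exact only at $f=0$.

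We treat every $\alpha>2$, every band $K\le\ell\le L$ with $1\le K\le L/2$, and every bounded $f$, and we keep all chaotic components of the estimator. Our main result, Theorem~\ref{thm:main}, is the two-sided estimate
\begin{equation}\label{eq:delta}
\dTV(W,Z)\asymp\min\{1,\delta\},\qquad
\delta=K^{-2}+f^4+\min\{1,|f|LK^{-\alpha/2}\}\,(K^{-1}+f^2K).
\end{equation}
Theorem~\ref{thm:edge} gives an asymptotic equivalent of the distance whenever it tends to zero, and Theorem~\ref{thm:limits} gives the limits for fixed $f$. In the narrow band, it follows that \eqref{eq:old} holds if and only if
\begin{equation}\label{eq:threshold}
f=O\bigl(L^{-\max\{1/2,\,(8-\alpha)/6\}}\bigr).
\end{equation}
Thus $f\to0$ is not sufficient. On the other hand, under \eqref{eq:threshold} the rate $L^{-2}$ is optimal, and it extends to $2<\alpha\le4$. This includes the range $\alpha<4$, the only one in which the narrow-band estimator is consistent at $f=0$. No result of \cite{dur} is used below; see Remark~\ref{rem:compare}.

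The proof conditions on the multipoles below $K/4$, which modulate the observed ones. This separation of long and short modes is familiar in cosmology (see, e.g., \cite{bkns}). We expand the conditional law by iterating Stein's equation, an idea found in \cite{npopt,kp,fl}. We bound the resulting diagrams by composing operators, in the spirit of \cite{ms}. Optimal rates on a fixed chaos are due to Nourdin and Peccati \cite{npopt}, and general Edgeworth expansions in total variation are proved in \cite{mps} for one chaos and in \cite{man} for finite sums. Those results leave the moments of the statistic to be evaluated. Most of the work here lies in that evaluation, uniformly in $K$, $L$ and $f$.

Section~\ref{sec:prelim} sets out the model and the tools. Section~\ref{sec:ols} defines the estimator and states the results, which Section~\ref{sec:ill} illustrates. All proofs are in Section~\ref{sec:proofs}.

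\section{Preliminary results}\label{sec:prelim}

Let $\mathcal H_\ell\subset L^2(\mathbb S^2,dx)$ be the space of real spherical harmonics of degree $\ell$, with orthonormal basis $(Y_{\ell m})_m$ and projection $\Pi_\ell$. We write
\[
u_\ell=\Pi_\ell u,\qquad \mathcal P_d=\bigoplus_{0\le\ell\le d}\mathcal H_\ell,\qquad \overline u=\frac1{4\pi}\int_{\mathbb S^2}u\,dx,
\]
and $M_u$ denotes multiplication by $u$. The standard normal density is $\phi$, and $H_n$ is the $n$-th Hermite polynomial. For background see \cite{mp,np}.

\subsection{Gaussian and perturbed random fields}

Let $\xi=(\xi_{\ell m})$ be independent standard normal variables. As in \cite{dur}, the Gaussian field has no monopole:
\[
G=\sum_{\ell\ge1}\sum_m\sqrt{C_\ell}\,\xi_{\ell m}Y_{\ell m},\qquad T=G+f(G^2-1).
\]

\begin{condition}\label{cond}
There are $A>0$, $\alpha>2$ and $f_*<\infty$ such that $C_\ell=A(1+\ell)^{-\alpha}$ and $|f|\le f_*$.
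\end{condition}

This condition is assumed throughout. Unless indicated, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $A,\alpha,f_*$. If $G_I$ is the part of $G$ with multipoles in a set $I\subset(d,\infty)$, $d\geq0$, then for some $c>0$ and every $p\ge1$,
\begin{equation}\label{eq:sup}
\E\|G_I\|_\infty^p\lesssim_p(1+d)^{-cp}.
\end{equation}
Indeed, for $0<b<\alpha/2-1$ the Gaussian field $(1-\Delta)^{b/2}G_I$ has pointwise variance $O((1+d)^{2+2b-\alpha})$, and Sobolev's embedding applies when $p>2/b$.

\subsection{Angular coupling and diagram bounds}

For $\bl=(\ell_1,\ell_2,\ell_3)$ put
\[
h_{\bl}=\sqrt{\frac{(2\ell_1+1)(2\ell_2+1)(2\ell_3+1)}{4\pi}}\begin{pmatrix}\ell_1&\ell_2&\ell_3\\0&0&0\end{pmatrix}.
\]
We recall some facts from \cite[Chapter 3]{mp}. The symbol vanishes unless the triangle inequalities hold and $\ell_1+\ell_2+\ell_3=2n$ is even. In that case its square is $c_{n-\ell_1}c_{n-\ell_2}c_{n-\ell_3}/((2n+1)c_n)$, where $c_n=4^{-n}\binom{2n}n\asymp(1+n)^{-1/2}$. Hence, for $0\le j\le k\le\ell$ with $k\ge1$ and $k-j$ even,
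\begin{equation}\label{eq:h}
h^2_{k,\ell,\ell+j}\asymp\frac{(2k+1)(2\ell+1)}{4\pi}\,c_{(k+j)/2}\,c_{(k-j)/2}\asymp\ell\sqrt{\frac{k}{k-j+1}}.
\end{equation}
The ratio of the first two expressions tends to $1$ as $k/\ell\to0$. Moreover,
\begin{equation}\label{eq:sum}
\sum_{\ell_3}h_{\bl}^2=\frac{(2\ell_1+1)(2\ell_2+1)}{4\pi}.
\end{equation}

A \emph{tensor} $a$ is a Hilbert--Schmidt multilinear form on $L^2(\mathbb S^2)$, with norm $\|a\|$. Its arguments are its \emph{legs}. A splitting of the legs into two non-empty groups turns $a$ into an operator, and $\|a\|_*$ is the largest of the resulting operator norms. Symmetrization increases neither norm. For a tensor with three legs, the \emph{norm of a leg} is the operator norm for the splitting that isolates it.

A multiplier $a(\bl)$ defines the rotation-invariant Gaunt tensor
\[
\Ga[a](u,v,z)=\sum_{\bl}a(\bl)\int u_{\ell_1}v_{\ell_2}z_{\ell_3}\,dx,\qquad \|\Ga[a]\|^2=\sum_{\bl}a(\bl)^2h_{\bl}^2.
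\]
Let $(e_i)$ be an orthonormal basis. The orthogonality of the Wigner symbols gives, for $u\in\mathcal H_{\ell_1}$,
\begin{equation}\label{eq:schur}
\sum_{i,j}\Ga[a](u,e_i,e_j)\,\Ga[b](v,e_i,e_j)=\frac{\langle u,v\rangle}{2\ell_1+1}\sum_{\ell_2,\ell_3}a(\bl)b(\bl)h_{\bl}^2.
\end{equation}
In particular, the first leg of $\Ga[a]$ has squared norm $\sup_{\ell_1}(2\ell_1+1)^{-1}\sum_{\ell_2,\ell_3}a^2h^2$.

A \emph{diagram} is a finite multigraph without loops whose vertices are tensors and whose edges join their legs in pairs. The remaining legs are \emph{free}. The diagram is \emph{closed} if there are none, and \emph{open} otherwise. Its value is obtained by contracting along the edges. Given an order of the vertices, a leg is \emph{incoming} if it is joined to an earlier vertex. All other legs, including the free ones, are \emph{outgoing}. A vertex with legs of both kinds is \emph{interior}.

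\begin{lemma}\label{lem:diag}
(i) For every order, the Hilbert--Schmidt norm of the value of a diagram is at most the product of the norms of its vertices as operators from incoming to outgoing legs. In particular, a vertex $a$ contributes at most $\|a\|$, and at most $\|a\|_*$ if it is interior.

(ii) If $c$ is a contraction of $a$ and $b$ in which each keeps a free leg, then $\|c\|_*\le\|a\|_*\|b\|_*$.
\end{lemma}

\subsection{An Edgeworth expansion on Wiener chaos}

Let $I_n(a)$ be the multiple Wiener--It\^o integral, with respect to $\xi$, of the symmetrization of $a$. A variable has \emph{degree at most $n$} if it lies in the sum of the chaoses of orders $0,\dots,n$. We use the product formula, and the equivalence of all $L^p$ norms, $1\le p<\infty$, for variables of bounded degree \cite[Chapter 2]{np}. If $\psi$ is an integrable function, $\dTV(V,\psi)$ means $\sup_{\mathcal B}|\mathbb P(V\in\mathcal B)-\int_{\mathcal B}\psi|$, over Borel sets $\mathcal B$.

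\begin{lemma}\label{lem:edge}
Let $B,K\ge1$ and $\theta,\zeta\in[0,1]$. Let $V=I_2(a_2)+I_3(a_3)+I_4(a_4)+\mathcal E$ have variance one, where $\mathcal E$ is centered and of degree at most $6$. Suppose that
\[
\|a_3\|+K\|a_3\|_*\le B,\qquad \|a_j\|+K\|a_j\|_*\le B\theta\quad(j=2,4),\qquad \|\mathcal E\|_2\le B\zeta.
\]
Then, for an absolute constant $C$,
\[
\dTV\Bigl(V,\ \phi\Bigl[1+\frac{\E V^3}{6}H_3+\frac{\Cum_4(I_3(a_3))}{24}H_4\Bigr]\Bigr)\le CB^C(K^{-3}+\theta K^{-2}+\zeta).
\]
\end{lemma}

\section{Least squares estimation of the nonlinearity parameter and distance from Gaussianity}\label{sec:ols}

From now on $K$ and $L$ are integers with $L\ge16$ and $1\le K\le L/2$. We set
\[
\eps=K^{1-\alpha/2},\qquad\lambda=|f|\eps L/K,\qquad\theta=\min\{1,\lambda\},
\]
so that $\delta=K^{-2}+f^4+\theta(K^{-1}+f^2K)$.

\subsection{The estimator}

One observes $X=\sum_{\ell=K}^LC_\ell^{-1/2}T_\ell$. Let $\Lambda$ be the set of triples $K\le\ell_1<\ell_2<\ell_3\le L$ with $h_{\bl}\ne0$. For $\bl\in\Lambda$, the sample bispectrum is $\widehat B_{\bl}=h_{\bl}^{-1}\int X_{\ell_1}X_{\ell_2}X_{\ell_3}\,dx$. Wick's theorem gives $\E\widehat B_{\bl}=f\eta_{\bl}+O_{\bl}(f^3)$, where
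\[
\eta_{\bl}=w_{\bl}h_{\bl},\qquad w_{\bl}=2\,\frac{C_{\ell_1}C_{\ell_2}+C_{\ell_1}C_{\ell_3}+C_{\ell_2}C_{\ell_3}}{\sqrt{C_{\ell_1}C_{\ell_2}C_{\ell_3}}}.
\]
The weights displayed in \cite{dur} differ from these by a constant factor. We use the normalization that gives this expansion of $\E\widehat B_{\bl}$, which is the property required there. The KSW estimator is the least squares estimator
\[
\fh=\frac1S\sum_{\bl\in\Lambda}\eta_{\bl}\widehat B_{\bl},\qquad S=\sum_{\bl\in\Lambda}\eta_{\bl}^2.
\]
Let $\mathcal D$ be the set of triples of distinct integers in $[K,L]$, and define
\[
t=\Ga[\tau],\quad \tau=\frac{w\mathbf 1_{\mathcal D}}{6\sqrt S},\qquad
q=\Ga\Bigl[\sqrt{C_{\ell_1}C_{\ell_2}/C_{\ell_3}}\ \mathbf 1\{\ell_1,\ell_2>K/4,\ K\le\ell_3\le L\}\Bigr].
\]
Then $t$ is symmetric and $\sqrt S\,\fh=t(X,X,X)$. Summing over permutations gives
\begin{equation}\label{eq:norm}
6\|t\|^2=1,\qquad6\langle t,q\rangle=\sqrt S.
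\end{equation}

\subsection{Asymptotic properties of the estimator}

\subsubsection{Scaling laws for the weights}

For $K\le k\le L$, let $S_k$ be the part of the sum $S$ with $\ell_1=k$. With $P_k$ the Legendre polynomial, put
\[
p_k=\frac{S_k}{(2k+1)S},\qquad\Sigma_n=\sum_k(2k+1)p_k^n,\qquad\omega_k=1-P_k(0)^2.
\]

\begin{lemma}\label{lem:weights}
We have $S\asymp\eps^2L^2$, $p_k\lesssim K^{-2}$ and $\Sigma_n\asymp K^{2-2n}$ for $n=2,3$. If $k/L\to0$, then $S_k\sim\frac2\pi\omega_k(2k+1)C_kL^2$. If $K\to\infty$ and $K/L\to0$, then
\[
\Sigma_n\sim\frac{(\alpha-2)^n}{2^{n-1}(n\alpha-2)}\,K^{2-2n}.
\]
\end{lemma}

Define
\[
N(u,v)=\sum_{i,j}t(u,e_i,e_j)t(v,e_i,e_j),\qquad D(u,v)=12\sum_{i,j}t(u,e_i,e_j)q(v,e_i,e_j).
\]
By \eqref{eq:schur}, these operators act on $\mathcal H_\ell$ as scalars $\nu_\ell$ and $d_\ell$, which vanish outside $[K,L]$.

\begin{lemma}\label{lem:tensors}
The tensor $t$ is a sum of three pieces and $q$ is a sum of two. Each piece has one leg called \emph{soft} and two called \emph{hard}, and the third leg of a piece of $q$ is hard. Up to constants, the norms are at most as follows:
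\begin{center}
\begin{tabular}{lccc}
\toprule
&hard leg&soft leg&Hilbert--Schmidt\\
\midrule
piece of $t$&$1/L$&$1/K$&$1$\\
piece of $q$&$\eps$&$\eps L/K$&$\eps L$\\
\bottomrule
\end{tabular}
\end{center}
Moreover, for $K\le\ell\le L$,
\[
\frac{p_\ell}{18}\le\nu_\ell=\frac{p_\ell}{18}+O(L^{-2}),\qquad \frac23\,p_\ell\le\frac{d_\ell}{\sqrt S}=p_\ell+O(L^{-2}).
\]
\end{lemma}

Since $\Sigma_1=1$, the two lemmas imply that
\begin{equation}\label{eq:traces}
\frac{324\tr N^2}{\Sigma_2},\qquad\frac{18\tr ND}{\sqrt S\,\Sigma_2},\qquad\frac{\tr D^2}{S\,\Sigma_2},\qquad\frac{\tr D^3}{S^{3/2}\Sigma_3}
\end{equation}
are all bounded below by a positive constant and equal to $1+O(K^2/L^2)$.

\subsubsection{Asymptotic moments of the estimator}

At $f=0$ we have $W=I_3(t)$. Let $\kappa=\Cum_4(I_3(t))$. To describe it in a narrow band, put
\[
\psi(x)=\frac{x_1^\alpha+x_2^\alpha+x_3^\alpha}{(x_1x_2x_3)^{\alpha/2}}\,\mathbf 1_{[r,1]^3}(x),\qquad\Psi(u,v)=\psi(|u|,|v|,|u-v|),\quad u,v\in\mathbb R^2.
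\]
Integrating each variable over $\mathbb R^2$, set
\begin{gather*}
\mathcal I_1=\int\Psi(u,v)^2,\qquad\mathcal I_2=\int\Psi(u,v)^2\Psi(u,z)^2,\\
\mathcal I_3=\int\Psi(u,v)\Psi(v,z)\Psi(z,u)\Psi(u-z,v-z).
\end{gather*}

\begin{proposition}\label{prop:kappa}
We have $\kappa\asymp K^{-2}$. If $K\to\infty$ and $K/L\to r$, then
\[
\kappa\sim\frac{3(\alpha-2)^2}{2(\alpha-1)}\,K^{-2}\quad(r=0),\qquad\kappa\sim\frac{18\pi(3\mathcal I_2+2\mathcal I_3)}{\mathcal I_1^2}\,L^{-2}\quad(r>0).
\]
\end{proposition}

For general $f$ we condition on $G'=\sum_{\ell\le K/4}G_\ell$, which is zero if $K<4$. Write $\E'$ for the conditional expectation, and put $\Xi=1+\|G'\|_\infty$. The symbol $\OX(x)$ denotes a quantity bounded in absolute value by $C\,\Xi^Cx$. By \eqref{eq:sup}, such a quantity is $O(x)$ in each $L^p$.

\begin{proposition}\label{prop:dec}
With $g=1+2fG'$,
\begin{equation}\label{eq:dec}
\sqrt S\,(\fh-f)=f^3\sqrt S\,J+I_3(t_g)+fI_2(D_g)+fI_4(E_g)+f^2\mathcal R.
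\end{equation}
Here $J$ and the tensors $t_g,D_g,E_g$ are functions of $G'$, and the tensors involve only multipoles above $K/4$. Conditionally on $G'$, the variable $\mathcal R$ is centered and of degree at most $6$. The following hold.
\begin{enumerate}
\item[(i)] $J=\OX(1)$ and $(\E'\mathcal R^2)^{1/2}=\OX(\eps^2L/K)$. Also $\|E_g\|=\OX(\eps)$, $K\|E_g\|_*=\OX(\eps L/K)$, and
\[
\|t_g\|+K\|t_g\|_*=\OX(1),\qquad\|D_g\|+K\|D_g\|_*=\OX(\eps L/K).
\]
The displayed bounds hold for $t_g-t$ and $D_g-D$ with an extra factor $|f|$.
\item[(ii)] $\E'I_3(t_g)^2=1+f^2J'$ with $J'=\OX(1)$.
\item[(iii)] If $K\to\infty$ and $f\to f_0$, then $J\to4\overline{G^2}$ and $\E'I_3(t_g)^2\to\overline{(1+2f_0G)^6}$ in every $L^p$, $p<\infty$. If $f_0=0$, then also $J'\to60\,\overline{G^2}$ in these spaces.
\end{enumerate}
\end{proposition}

\subsubsection{Quantitative Gaussian approximation}

\begin{theorem}\label{thm:main}
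There are $c,C,L_*>0$, depending only on $A,\alpha,f_*$, such that
\[
c\min\{1,\delta\}\le\dTV\Bigl(\frac{\fh-f}{\sqrt{\Var\fh}},\,Z\Bigr)\le C\min\{1,\delta\}
\]
for all $L\ge L_*$, $1\le K\le L/2$ and $|f|\le f_*$, with $\delta$ as in \eqref{eq:delta}. As $L\to\infty$, the standardized estimator converges in law to $Z$ if and only if
\[
K\to\infty,\qquad f\to0,\qquad\min\{f^2K,\ |f|^3LK^{1-\alpha/2}\}\to0.
\]
\end{theorem}

The error is made of a bias, a skewness and a kurtosis. With $s^2=1+2f^2S\,\Sigma_2$, these are
\[
\beta_1=\frac{4f^3\sqrt S}{s}\,\E\overline{G^2},\qquad
\beta_3=\frac{6f\sqrt S\,\Sigma_2+8f^3S^{3/2}\Sigma_3}{s^3},\qquad
\beta_4=\kappa+10800\,f^4\Var\overline{G^2}.
\]
Here $\E\overline{G^2}=(4\pi)^{-1}\sum_{\ell\ge1}(2\ell+1)C_\ell$ and $\Var\overline{G^2}=2(4\pi)^{-2}\sum_{\ell\ge1}(2\ell+1)C_\ell^2$. Lemma~\ref{lem:weights} and Proposition~\ref{prop:kappa} give $|f|\sqrt S\asymp\lambda K$ and
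\begin{equation}\label{eq:betas}
s\asymp1+\lambda,\qquad|\beta_1|\asymp\theta f^2K,\qquad|\beta_3|\asymp\theta/K,\qquad\beta_4\asymp K^{-2}+f^4.
\end{equation}

\begin{theorem}\label{thm:edge}
Let $\Theta=\beta_1H_1+\frac{\beta_3}6H_3+\frac{\beta_4}{24}H_4$. Along every sequence $(K,L,f)$ with $\delta\to0$, we have $\Var\fh\sim s^2/S$ and
\[
\dTV\bigl(W,\phi\,[1+\Theta]\bigr)=o(\delta).
\]
Consequently $\dTV(W,Z)\sim\frac12\E|\Theta(Z)|\asymp\delta$.
\end{theorem}

\begin{theorem}\label{thm:limits}
Let $L\to\infty$ and $f\to f_0$, and let $Z$ be independent of $G$.
\begin{enumerate}
\item[(a)] If $K\to\infty$ and $S\to S_\infty<\infty$, then
\[
\sqrt S\,(\fh-f)\xrightarrow{d}\Bigl(\overline{(1+2f_0G)^6}\Bigr)^{1/2}Z+4f_0^3\sqrt{S_\infty}\;\overline{G^2}.
\]
\item[(b)] If $K\to\infty$ and $S\to\infty$, then $\fh\to f_0+4f_0^3\,\overline{G^2}$ in $L^2$.
\item[(c)] If $K$ is fixed, then in $L^2$,
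\[
\fh\to f_0\,\frac{\sum_{k\ge K}\omega_k\|\Pi_k(G+f_0G^2)\|^2}{\sum_{k\ge K}\omega_k(2k+1)C_k}.
\]
\end{enumerate}
\end{theorem}

Part (c) is a rigorous spherical counterpart, for $\alpha>2$, of the realization-dependent normalization in \cite{csz}.

\begin{remark}[Comparison with the earlier bound]\label{rem:compare}
The derivation of \eqref{eq:old} in \cite{dur} discards the mixed fourth cumulants of distinct sample bispectra. It arrives at $\kappa=O(L^{-4})$ and then takes a square root. Proposition~\ref{prop:kappa} shows that in fact $\kappa\asymp L^{-2}$ in the narrow band, so the fourth moment bound used there gives only $O(L^{-1})$. The rate $L^{-2}$ is nevertheless correct at $f=0$, because the distance is linear in $\kappa$, in agreement with \cite{npopt}. By Theorem~\ref{thm:edge} it is then asymptotic to $\kappa\,\E|H_4(Z)|/48$.
\end{remark}

\section{Illustration}\label{sec:ill}

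Table~\ref{tab} lists special cases of Theorem~\ref{thm:main}; no simulation is involved. In the first row $\theta\asymp|f|\eps$, and the skewness is absorbed by the inequality $|f|\eps/K\lesssim K^{-2}+|f|^3\eps K$. This row yields \eqref{eq:threshold}. The second row concerns alternatives of the size of the null standard deviation, for which the rate is always slower than $L^{-2}$.

\begin{table}[ht]
\centering
\caption{Exact order of the distance from the normal law.}\label{tab}
\begin{tabular}{ll}
\toprule
Regime&Order of $\dTV(W,Z)$\\
\midrule
$K\asymp L$&$\min\{1,\ L^{-2}+f^4+|f|^3L^{2-\alpha/2}\}$\\
$K\asymp L$, $2<\alpha<4$, $|f|\asymp S^{-1/2}$&$L^{\alpha-4}$\\
$f=0$&$K^{-2}$\\
$|f|L\ge K^{\alpha/2}$&$\min\{1,\ K^{-1}+f^2K\}$\\
$K$ bounded&$1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

\begin{proof}[Proof of Lemma \ref{lem:diag}]
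(i) Start from the scalar $1$ and apply the vertices in order, each tensored with the identity on the other legs present. The result is the value of the diagram.

(ii) Split the free legs into two non-empty groups, called inputs and outputs. After exchanging the groups if necessary, $a$ has an input and $b$ has an output. Up to identity factors, the operator defined by $c$ is the composition of $a$, from its inputs to its other legs, and $b$, from its other legs to its outputs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edge}]
In this proof implied constants have the form $CB^C$.

\emph{Step 1: iteration of Stein's equation.} Let $\nabla$ be the Malliavin derivative and $\mathcal L$ the Ornstein--Uhlenbeck generator. Put $\partial Y=\langle\nabla Y,-\nabla\mathcal L^{-1}V\rangle$ and $\rho=\partial V-1$. Then $\E[VY]=\E\partial Y$ \cite[Section 2.9]{np}. This identity and the Leibniz rule give
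\begin{equation}\label{eq:cum}
\E\rho=0,\qquad\E V^3=2\E\partial\rho,\qquad\Cum_4(V)=3\E\rho^2+3\E\partial^2\rho.
\end{equation}

For a bounded continuous $\chi$, write $\gamma(\chi)=\E\chi(Z)$, and let $\varphi$ be the bounded solution of $\varphi'-x\varphi=\chi-\gamma(\chi)$. The maps $\mathsf A\chi=-\varphi'$ and $\mathsf B\chi=-\varphi$ are bounded operators on $C_b(\mathbb R)$ \cite[Section 3.3]{np}. Integrating $\E[V\varphi(V)Y]$ by parts, for $Y$ of finite degree, we get
\begin{equation}\label{eq:stein}
\E[\chi(V)Y]=\gamma(\chi)\E Y+\E[\mathsf A\chi(V)\,\rho Y]+\E[\mathsf B\chi(V)\,\partial Y].
\end{equation}
Let $\|\chi\|_\infty\le1$. Apply \eqref{eq:stein} successively to the pairs
\[
(\chi,1),\qquad(\mathsf A\chi,\rho),\qquad(\mathsf A^2\chi,\rho^2),\qquad(\mathsf{BA}\chi,\partial\rho).
\]
In the resulting term $\E[\mathsf B^2\mathsf A\chi(V)\,\partial^2\rho]$, replace $\partial^2\rho$ by its mean and apply \eqref{eq:stein} with $Y=1$. This yields
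\[
\E\chi(V)=\gamma(\chi)+\gamma(\mathsf{BA}\chi)\,\E\partial\rho+\gamma(\mathsf A^2\chi)\,\E\rho^2+\gamma(\mathsf B^2\mathsf A\chi)\,\E\partial^2\rho+O(R),
\]
where
\[
R=\|\rho\|_2^3+\|\rho\|_2\|\partial\rho\|_2+(\Var\partial^2\rho)^{1/2}+\|\rho\|_2\,|\E\partial^2\rho|.
\]
Gaussian integration by parts gives $\gamma(H_n\mathsf B\chi)=\gamma(H_{n+1}\chi)/(n+1)$ and $\gamma(H_n\mathsf A\chi)=\gamma(H_{n+2}\chi)/(n+2)$. The three coefficients above are therefore $\gamma(H_3\chi)/3$, $\gamma(H_4\chi)/8$ and $\gamma(H_4\chi)/8$. Continuous test functions determine the total variation norm, so \eqref{eq:cum} gives
\[
\dTV\Bigl(V,\phi\Bigl[1+\frac{\E V^3}6H_3+\frac{\Cum_4(V)}{24}H_4\Bigr]\Bigr)\lesssim R.
\]

\emph{Step 2: diagrams.} By the product formula, $\partial^{n-1}V$ is a linear combination, with absolute coefficients, of multiple integrals of connected diagrams on $n$ kernels of $V$. Its mean comes from the closed diagrams. Diagrams containing a kernel of $\mathcal E$ are $O(\zeta)$. Among the others, call \emph{pure} those containing only $a_3$, and \emph{mixed} the rest. By Lemma~\ref{lem:diag}, an order with $i$ interior vertices gives the bound $O(K^{-i})$ for a pure diagram and $O(\theta K^{-i})$ for a mixed one.

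For $n=2$ and an open diagram, placing last a vertex with a free leg gives $i=1$.

Let $n\in\{3,4\}$, and suppose that some path visits each vertex once. Ordering along it gives $i\ge n-2$, and $i=n-1$ if its last vertex has a free leg. For an open pure diagram the path can be chosen in this way. Indeed, if neither end has a free leg, the two ends must be adjacent, since the other vertices can receive at most four of their six legs. The path then closes to a cycle, which can be opened anywhere. Note that a pure diagram with $n=3$ is always open.

If there is no such path, then $n=4$ and the underlying graph is a star. Its center has at most four legs. Hence at least two leaves, and all three in the pure case, are attached by a single edge and have a free leg. Placing the center first gives $i\ge2$, and $i=3$ in the pure case.

We conclude that
\begin{align*}
\|\rho\|_2&\lesssim K^{-1}+\zeta,&\|\partial\rho\|_2&\lesssim K^{-2}+\theta K^{-1}+\zeta,\\
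|\E\partial^2\rho|&\lesssim K^{-2}+\zeta,&(\Var\partial^2\rho)^{1/2}&\lesssim K^{-3}+\theta K^{-2}+\zeta.
\end{align*}
Thus $R\lesssim K^{-3}+\theta K^{-2}+\zeta$. Finally, $\Cum_4(V)$ is a sum of closed connected diagrams on four kernels. The pure ones add up to $\Cum_4(I_3(a_3))$, and the others are $O(\theta K^{-2}+\zeta)$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
If $\ell_1\le\ell_2\le\ell_3$ form a triangle, then $\ell_3\le2\ell_2$, and so
\begin{equation}\label{eq:w}
w_{\bl}=2\sqrt{C_{\ell_1}}\Bigl(\sqrt{\frac{C_{\ell_2}}{C_{\ell_3}}}+\sqrt{\frac{C_{\ell_3}}{C_{\ell_2}}}+\frac{\sqrt{C_{\ell_2}C_{\ell_3}}}{C_{\ell_1}}\Bigr)\asymp\sqrt{C_{\ell_1}}.
\end{equation}
Also $w_{\bl}\sim4\sqrt{C_{\ell_1}}$ as $\ell_1/\ell_2\to0$. By \eqref{eq:sum}, $S_k\lesssim kC_kL^2$.

The reverse inequality holds for $k\le3L/4$. To see this, keep the triples $(k,\ell,\ell+j)$ with $3L/4<\ell\le7L/8$, $1\le j\le\min\{k,L/8\}$ and $k-j$ even. There are $\gtrsim kL$ of them, and each has $h^2\gtrsim L$ by \eqref{eq:h}. This applies to $K\le k\le3K/2$, so $S\asymp\eps^2L^2$. It follows that $p_k\lesssim K^{-2}(K/k)^\alpha$ for all $k$, and $p_k\gtrsim K^{-2}$ for $k\le3K/2$. Hence $\Sigma_n\asymp K^{2-2n}$.

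Now let $k/L\to0$. By \eqref{eq:sum}, the terms of $S_k$ with $\ell_2\le\sqrt{kL}$ or $\ell_2>L-k$ are negligible. We have $\sum_{i=0}^kc_ic_{k-i}=1$, and $P_k(0)^2$ equals $c_{k/2}^2$ for even $k$ and $0$ for odd $k$. Therefore the sum of $c_{(k+j)/2}c_{(k-j)/2}$ over admissible $j>0$ is $\omega_k/2$. By \eqref{eq:h},
\[
S_k\sim16\,C_k\,\frac{2k+1}{4\pi}\,L^2\,\frac{\omega_k}2.
\]
The last assertion follows by dominated convergence in the variable $k/K$, since $\omega_k\to1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tensors}]
Split $t$ according to which leg carries the smallest multipole, and call that leg soft. Its squared norm is $\sup_kp_k/18$. By \eqref{eq:sum} and \eqref{eq:w}, a hard leg has squared norm $\lesssim S^{-1}\sum_{k\ge K}kC_k\lesssim L^{-2}$. The same sums give the assertion on $\nu_\ell$.

Split $q$ according to whether $\ell_1\le\ell_2$ or $\ell_2<\ell_1$, and call soft the leg carrying $k=\min\{\ell_1,\ell_2\}$. On a triangle $\max\{\ell_1,\ell_2\}\ge\ell_3/2$, so the squared multiplier is $O(C_k)$. By \eqref{eq:sum}, the three squared norms in the table are bounded by constant multiples of
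\[
\sum_{k>K/4}kC_k\lesssim\eps^2,\qquad\sup_{k>K/4}C_kL^2\lesssim\frac{\eps^2L^2}{K^2},\qquad L^2\sum_{k>K/4}kC_k\lesssim\eps^2L^2.
\]

We compute $d_\ell$ from \eqref{eq:schur}. All terms are non-negative, and the multiplier of $q$ is at most $w/2$. By the bound on the hard legs of $t$, triples in which $\ell$ is not the smallest entry contribute $O(\sqrt S/L^2)$. The other triples contribute
\[
\frac1{(2\ell+1)\sqrt S}\sum_{\ell<\ell_2<\ell_3\le L}wh^2\Bigl(w-2\sqrt{C_{\ell_2}C_{\ell_3}/C_\ell}\Bigr).
\]
Without the subtracted term this equals $\sqrt S\,p_\ell$. The subtracted term is at most $w/3$. Its total contribution is $\lesssim S^{-1/2}\sum_{\ell_2>K}\ell_2C_{\ell_2}\lesssim\sqrt S/L^2$, by \eqref{eq:sum} and \eqref{eq:w}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kappa}]
A closed connected diagram on four copies of $t$ is either a square with two opposite edges doubled, of value $\tr N^2$, or a tetrahedron, of value $\mathcal T$, say. Counting pairings gives
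\begin{equation}\label{eq:kappa}
\kappa=1944\tr N^2+1296\,\mathcal T.
\end{equation}
The contraction of two copies of $t$ along one leg has squared norm $\tr N^2$. The number $\mathcal T$ is the inner product of this contraction with a permutation of itself. Hence $|\mathcal T|\le\tr N^2$, and $\kappa\asymp K^{-2}$ by \eqref{eq:traces}.

Next split one vertex of the tetrahedron into its three pieces. Place this vertex second, after the neighbor at one of its hard legs. The third vertex is interior, so Lemma~\ref{lem:diag} gives $|\mathcal T|\lesssim1/(KL)$. If $r=0$, then $\kappa\sim6\Sigma_2$ by \eqref{eq:traces}, and Lemma~\ref{lem:weights} applies.

Let $r>0$. Consider first a closed connected diagram with $n\in\{2,4\}$ vertices of the form $\Ga[\prod_i\varphi_i(\ell_i/L)]$, where $\varphi_i\in C_c^\infty(0,\infty)$. Its value is the integral over $(\mathbb S^2)^n$ of a product of kernels
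\[
\sum_\ell\varphi(\ell/L)\frac{2\ell+1}{4\pi}P_\ell(\cos\vartheta),\qquad\varphi\in C_c^\infty(0,\infty),
\]
one for each edge, where $\vartheta$ is the distance between its endpoints. Such a kernel is $O_{\varphi,b}(L^2(1+L\vartheta)^{-b})$ for every $b$ \cite{npw}. By the Mehler--Heine formula \cite[Theorem 8.1.1]{szego}, its value at $\vartheta=|y|/L$, divided by $L^2$, tends to $(2\pi)^{-2}\int_{\mathbb R^2}\varphi(|u|)e^{iu\cdot y}du$.

Fix one point and rescale the others by $L$ in normal coordinates. Dominated convergence and Fourier inversion show that $L^{-n-2}$ times the value tends to $4\pi(2\pi)^{-n-2}$ times the corresponding planar integral. The latter is the integral of the product of the multipliers over planar edge momenta that sum to zero at each vertex. With multiplier $\psi$, the planar integrals of our three diagrams are $\mathcal I_1,\mathcal I_2,\mathcal I_3$.

The case $n=2$ shows that the measures with mass $L^{-4}h_{\bl}^2$ at $\bl/L$ converge vaguely on $(0,\infty)^3$. The limit $\mu$ is a multiple of the image of $du\,dv$ under $(|u|,|v|,|u-v|)$, so it is absolutely continuous. Now $t$ is proportional to the Gaunt tensor with multiplier $L^{\alpha/2}w\mathbf 1_{\mathcal D}/(2\sqrt A)$. This multiplier is bounded. As a function of $\bl/L$, it tends to $\psi$ uniformly away from the diagonals and the faces of $[r,1]^3$, which are $\mu$-null.

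Approximate $\psi$ in $L^2(\mu)$, with error $e$, by finite sums of smooth products that are uniformly bounded and supported in a fixed compact set. By \eqref{eq:sum}, all tensors involved satisfy $\|\cdot\|=O_r(L^2)$ and $\|\cdot\|_*=O_r(L)$. For large $L$, replacing one vertex changes it by $O(eL^2)$ in norm. Ordering along a path that starts at this vertex, Lemma~\ref{lem:diag} shows that the value changes by $O_r(eL^{n+2})$. The planar integrals also converge as $e\to0$, so the limits above hold for the actual multiplier. Normalizing by $\|t\|^2=1/6$, we obtain
\[
L^2\tr N^2\to\frac{\pi\mathcal I_2}{36\,\mathcal I_1^2},\qquad L^2\mathcal T\to\frac{\pi\mathcal I_3}{36\,\mathcal I_1^2}.
\]
Inserting these limits in \eqref{eq:kappa} ends the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
\emph{Step 1: the observed field.} Let $\Pi$ be the projection on the multipoles in $[K,L]$, and let $\mathbf C=\sum_\ell C_\ell\Pi_\ell$. For any $g\in\mathcal P_{K/4}$ put
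\[
U_g=\Pi\,\mathbf C^{-1/2}M_g\mathbf C^{1/2}.
\]
Multiplication by $g$ moves multipoles by at most $K/4$. Hence $U_g$ vanishes on $\mathcal P_{K/4}$, and it is block tridiagonal for the blocks $2^{j-1}K\le\ell<2^jK$, $j\ge0$. The values of $C_\ell$ on neighboring blocks are comparable, so
\begin{equation}\label{eq:U}
\|U_g\|_{\mathrm{op}}\lesssim\|g\|_\infty.
\end{equation}
Since $\Pi$ annihilates $1$, $G'$ and $G'^2$, the choice $g=1+2fG'$ gives
\begin{equation}\label{eq:X}
X=U+fQ,\qquad U=U_g\xi,\qquad Q=\Pi\,\mathbf C^{-1/2}(G-G')^2.
\end{equation}
The field $Q$ is centered by isotropy, and $\langle Q,u\rangle=I_2(q(\cdot,\cdot,u))$. We expand
\[
t(X,X,X)=t(U,U,U)+3f\,t(U,U,Q)+3f^2t(U,Q,Q)+f^3t(Q,Q,Q)
\]
into conditional chaoses.

\emph{Step 2: selection rules.} Each quantity below depends equivariantly on $g\in\mathcal P_{K/4}$, and vanishes by Schur's lemma.
\begin{enumerate}
\item[(a)] The vector $\E't(U,U,\cdot)$ is the image of $g\otimes g$ under a linear map. The space $\mathcal P_{K/4}\otimes\mathcal P_{K/4}$ contains only representations of degree at most $K/2$, whereas the vector has multipoles at least $K$.
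\item[(b)] The vector $\E\,t(Q,Q,\cdot)$ is invariant and has multipoles at least $K$.
\item[(c)] The first-chaos kernel of $t(U,Q,Q)$ is linear in $g$ and has multipoles above $K/4$.
\end{enumerate}
Likewise, every invariant linear functional of $G'$ vanishes, because $G'$ has no monopole.

\emph{Step 3: at most one factor $Q$.} By (a) and the product formula,
\[
t(U,U,U)=I_3(t_g),\qquad3t(U,U,Q)=m(g)+I_2(D_g)+I_4(E_g).
\]
Here $t_g=t(U_g\cdot,U_g\cdot,U_g\cdot)$. With $t'_g=t(U_g\cdot,U_g\cdot,\cdot)$, the other terms are
\[
m(g)=6\langle t'_g,q\rangle,\quad D_g=12\sum_{i,j}t'_g(\cdot,e_i,e_j)\otimes q(\cdot,e_i,e_j),\quad E_g=3\sum_jt'_g(\cdot,\cdot,e_j)\otimes q(\cdot,\cdot,e_j).
\]
The bounds in (i) on $t_g,D_g,E_g$ follow from \eqref{eq:U} and Lemmas~\ref{lem:diag} and \ref{lem:tensors}; for $\|E_g\|$ we use that the third leg of $q$ is hard. The bounds on the differences follow from $U_g=\Pi+2fU_{G'}$.

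The functions $m(g)$ and $v(g)=6\|t_g\|^2$ are invariant forms in $g$ of degrees $2$ and $6$. Their terms linear in $G'$ vanish. By \eqref{eq:norm},
\[
m(1+2fG')=\sqrt S+4f^2m(G'),\qquad v(1+2fG')=1+f^2J',
\]
where $m(G')=\OX(\sqrt S)$ and $J'$ is a polynomial in $f$ with coefficients $\OX(1)$. This proves (ii).

\emph{Step 4: two or three factors $Q$.} The kernels of $t(U,Q,Q)$ and $t(Q,Q,Q)$ are sums of diagrams. In each of them, $t(U_g\cdot,\cdot,\cdot)$ or $t$ is joined to the third leg of every copy of $q$, and some of the other legs are paired by \emph{extra} edges. The diagrams of $t(U,Q,Q)$ with two extra edges add up to zero by (c). Those of $t(Q,Q,Q)$ with two parallel extra edges vanish by (b).

In the remaining diagrams, replace each $q$ by one of its pieces, and place the vertex $t$ first. In Lemma~\ref{lem:diag}, a piece of $q$ then contributes
\begin{itemize}
\item $O(\eps)$ if its third leg is its only incoming leg, or if it has a single outgoing leg and that leg is hard;
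\item $O(\eps L/K)$ if it has an outgoing leg;
\item $O(\eps L)$ in any case.
\end{itemize}
With at most one extra edge, at most one piece falls outside the first case, and it falls in the second. Such a diagram is $\OX(\eps^2L/K)$.

Otherwise there are three pieces, and the extra edges form a path or a triangle. Choose a piece with two extra edges. Place it after the neighbor at its soft leg and before the neighbor at its other extra edge. The first two pieces then contribute $O(\eps)$ each. The last contributes $O(\eps L/K)$ for a path and $O(\eps L)$ for a triangle.

The triangles give the mean, so $|\E\,t(Q,Q,Q)|\lesssim\eps^3L\asymp\eps^2\sqrt S$. Also $\E't(U,Q,Q)=0$ by parity. Thus \eqref{eq:dec} and (i) hold with
\[
\mathcal R=3t(U,Q,Q)+f\bigl(t(Q,Q,Q)-\E\,t(Q,Q,Q)\bigr),\qquad J=\frac{4m(G')+\E\,t(Q,Q,Q)}{\sqrt S}.
\]

\emph{Step 5: limits.} We claim that for a fixed $g\in\mathcal P_d$, as $K\to\infty$ and uniformly in $L$,
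\begin{equation}\label{eq:local}
v(g)\to\overline{g^6},\qquad m(g)/\sqrt S\to\overline{g^2}.
\end{equation}
In the proof of this claim, constants may depend on $g$ and $d$. Write $M_g=\sum_{|j|\le d}M_{g,j}$, where $M_{g,j}=\sum_\ell\Pi_{\ell+j}M_g\Pi_\ell$ has norm at most $\|g\|_\infty$. Since $C_{\ell+j}/C_\ell=1+O(1/\ell)$, we have $\|U_g-\Pi M_g\|_{\mathrm{op}}=O(1/K)$.

Let $M_g^{(i)}$ denote $M_g$ acting on the $i$-th leg. Consider the symmetric tensor
\[
t^g(u,v,z)=\sum_{\bl}\tau(\bl)\int g\,u_{\ell_1}v_{\ell_2}z_{\ell_3}\,dx.
\]
With $\tau_j(\bl)=\tau(\ell_1-j,\ell_2,\ell_3)$, we have the identity
\[
M_g^{(1)}t-t^g=\sum_{|j|\le d}\Ga[\tau-\tau_j](M_{g,j}\cdot,\cdot,\cdot).
\]
If both $\bl$ and its shift lie in $\mathcal D$, then $|\tau-\tau_j|\lesssim\tau/K$. If exactly one does and $h_{\bl}\ne0$, then $(\tau-\tau_j)^2\lesssim C_k/S$, where $k=\min_i\ell_i$. In this case $\bl\in[K-d,L+d]^3$, and $\bl$ belongs to one of four sets, on which we bound $\sum C_kh_{\bl}^2$.
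\begin{itemize}
\item The smallest entry is within $d$ of $K$. By \eqref{eq:sum}, the sum is $O(KC_KL^2)$.
\item The largest entry is within $d$ of $L$. By \eqref{eq:sum}, the sum is $O(\eps^2L)$.
\item The two smallest entries differ by at most $d$. By \eqref{eq:sum}, the sum is $O(\sum_kk^2C_k)=O(\eps^2L)$.
\item The two largest entries differ by at most $d$. By \eqref{eq:h}, $h^2\lesssim L$, and the sum is $O(K^{1-\alpha}L^2)$.
\end{itemize}
All four bounds are $O(S/K)$. Hence $\|M_g^{(1)}t-t^g\|^2=O(1/K)$, and by symmetry the same holds for the other legs. Operators on different legs commute, so we may move all factors $g$ to the third leg:
\[
\|t_g-M^{(3)}_{g^3}t\|\to0,\qquad\|t'_g-M^{(3)}_{g^2}t\|\to0.
\]
If $a$ is an invariant tensor, then $u\mapsto\langle M_u^{(3)}t,a\rangle$ is an invariant linear functional, and so it equals $\overline u\,\langle t,a\rangle$. Take $(u,a)=(g^6,t)$ and $(g^2,q)$. Together with \eqref{eq:norm} and $\|q\|\lesssim\sqrt S$, this proves \eqref{eq:local}.

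By \eqref{eq:U}, the functions $v$ and $m/\sqrt S$ are Lipschitz on bounded sets for the supremum norm, uniformly in $K$ and $L$. Approximate $G'$ by $\sum_{\ell\le d}G_\ell$ and use \eqref{eq:sup}. We obtain $m(G')/\sqrt S\to\overline{G^2}$ and, for each real $z$, $v(1+zG')\to\overline{(1+zG)^6}$. The convergence is in probability, and hence in every $L^p$, since all moments are bounded. Taking seven values of $z$ shows that the coefficients of this polynomial converge as well. This gives (iii), because $4\binom62=60$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Since $\delta\to0$, we have $K\to\infty$, $\eps\to0$ and $f\to0$. For $|f|\le1$,
\begin{equation}\label{eq:elem}
\theta K/L\le|f|\eps\le\theta,\qquad|f|\theta\le\delta,\qquad|f|\eps/K\le\eps^{2/3}\delta.
\end{equation}
The second inequality uses $2|f|\le K^{-1}+f^2K$. The third follows from $(|f|\eps/K)^3=\eps^2K^{-4}(|f|\eps\,f^2K)$. Put $\zeta=\eps|f|\theta$, so that $\zeta=o(\delta)$.

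\emph{Step 1: conditional mean and variance.} Let $F=\sqrt S(\fh-f)$, and let $\sigma^2$ be its conditional variance. Recall that $\lambda/s\asymp\theta$. The conditional $L^2$ norm of $f^2\mathcal R$ is $\OX(s\zeta)$. Proposition~\ref{prop:dec} and \eqref{eq:traces} give
\[
\sigma^2=1+f^2J'+2f^2S\,\Sigma_2+\OX\bigl(|f|\lambda^2+f^2\eps^2+s^2\zeta\bigr).
\]
Since $s^{-2}=1+O(\theta^2)$, it follows from \eqref{eq:elem} that
\begin{equation}\label{eq:sigma}
\sigma^2/s^2=1+f^2J'+\OX(\delta).
\end{equation}
The conditional mean is $\E'F=f^3\sqrt S\,J=\OX(s\delta)$. Hence $\Var F=\E\sigma^2+O(s^2\delta^2)\sim s^2$. Write
\[
W=x+\sqrt{1+y}\;V,\qquad x=\frac{\E'F}{\sqrt{\Var F}},\quad y=\frac{\sigma^2}{\Var F}-1,\quad V=\frac{F-\E'F}\sigma.
\]
Then $x=\OX(\delta)$ and $y=f^2(J'-\E J')+\OX(\delta)=\OX(\sqrt\delta)$. By Proposition~\ref{prop:dec}(iii),
\begin{equation}\label{eq:xy}
\E x=\beta_1+o(\delta),\qquad\E y=O(\delta^2),\qquad\E y^2=3600f^4\Var\overline{G^2}+o(\delta).
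\end{equation}
The event $\{|y|>1/2\}$ has probability $O_n(\delta^n)$ for every $n$. It may therefore be removed from, or restored to, all the expectations below. On its complement $\sigma\asymp s$.

\emph{Step 2: the conditional law.} On $\{|y|\le1/2\}$, Lemma~\ref{lem:edge} applies conditionally to $V$, with $B=\OX(1)$ and
\[
a_2=fD_g/\sigma,\qquad a_3=t_g/\sigma,\qquad a_4=fE_g/\sigma,\qquad\mathcal E=f^2\mathcal R/\sigma.
\]
Its error term satisfies $K^{-3}+\theta K^{-2}+\zeta=o(\delta)$. We now evaluate the two cumulants that appear in it.

By Lemma~\ref{lem:diag} and Proposition~\ref{prop:dec}(i), the conditional fourth cumulant of $I_3(t_g)$ is $\kappa+\OX(|f|K^{-2})$. By \eqref{eq:sigma}, $\sigma^{-4}=1+\OX(\theta+\sqrt\delta)$. Hence the conditional fourth cumulant of $I_3(a_3)$ is
\[
\kappa+\OX\bigl((|f|+\theta+\sqrt\delta)K^{-2}\bigr).
\]

Up to $\OX(\zeta)$, the moment $\E'V^3$ is a sum of closed diagrams on three of the $a_j$. In each of them $a_3$ occurs twice or not at all. We have $\|a_4\|=\OX(|f|\eps)$, so the diagrams with $a_4$ and without $a_3$ are $\OX(|f|\eps\theta^2)=\OX(\zeta)$. The remaining diagrams are triangles, so their second vertex is interior. The one on $(a_3,a_3,a_4)$ is therefore $\OX(|f|\eps/K)$. In those on $(a_3,a_3,a_2)$ and $(a_2,a_2,a_2)$, we may replace $t_g,D_g$ by $t,D$ with an error $\OX(|f|\theta/K)$. Counting pairings gives
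\begin{equation}\label{eq:third}
\E\bigl(I_3(t)+fI_2(D)\bigr)^3=108f\tr ND+8f^3\tr D^3.
\end{equation}
By \eqref{eq:traces}, this equals $s^3\beta_3(1+O(K^2/L^2))$. Using \eqref{eq:betas}, \eqref{eq:elem} and \eqref{eq:sigma}, we find
\[
\E'V^3=\beta_3+\OX\bigl(\zeta+|f|\eps/K+(|f|+\sqrt\delta)\theta/K\bigr).
\]
All the errors in this step are $\OX(\delta')$ for a deterministic $\delta'=o(\delta)$. Thus the conditional law of $V$ is within $\OX(\delta')$, in total variation, of
\[
\phi\Bigl[1+\frac{\beta_3}6H_3+\frac\kappa{24}H_4\Bigr].
\]

\emph{Step 3: averaging.} For $|y|\le1/2$, Taylor's formula in $L^1(\mathbb R)$ shows that the map $z\mapsto x+\sqrt{1+y}\,z$ carries the density $\phi$ to
\[
\phi\Bigl[1+xH_1+\frac y2H_2+\frac{y^2}8H_4\Bigr]+O(x^2+|xy|+|y|^3).
\]
It changes the signed densities $\phi H_3$ and $\phi H_4$ by $O(|x|+|y|)$, and their coefficients are $O(\delta)$. These errors add up to $\OX(\delta^{3/2})$. Taking expectations and using \eqref{eq:xy}, we obtain $\dTV(W,\phi[1+\Theta])=o(\delta)$.

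Finally, $\dTV(Z,\phi[1+\Theta])=\frac12\E|\Theta(Z)|$. All norms on the span of $H_1,H_3,H_4$ are equivalent, so this quantity is of order $|\beta_1|+|\beta_3|+\beta_4\asymp\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
The last three terms of \eqref{eq:dec} are $O(\sqrt S/K)$ in $L^2$. Together with Proposition~\ref{prop:dec}(ii)--(iii), this gives (b).

For (a), the conditional variance of $I_3(t_g)$ tends to $\overline{(1+2f_0G)^6}$, which is at least $1$ by Jensen's inequality. Its conditional third cumulant is zero and its conditional fourth cumulant is $\OX(K^{-2})$. By Lemma~\ref{lem:edge}, the total variation distance between its standardized conditional law and the normal law tends to zero in probability. Since $J$ is a function of $G'$ and tends to $4\overline{G^2}$, part (a) follows.

We turn to (c). By \eqref{eq:dec}, $\|\fh\|_2\lesssim1+S^{-1/2}$ for every lower cutoff. Since the degree is bounded, it is enough to prove convergence in probability. The same bound, with a larger cutoff $K_1$, shows that the triples with $\ell_1\ge K_1$ contribute $O((K_1/K)^{2-\alpha})$ to $\fh$ in $L^2$ as $L\to\infty$. It therefore suffices to treat each fixed value $\ell_1=k$.

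The contribution of this value to $S\fh$ is $\Phi_{X_k}(X)$, where for $u\in\mathcal H_k$,
\[
\Phi_u(z)=\sum_{k<\ell_2<\ell_3\le L}w_{k,\ell_2,\ell_3}\int u\,z_{\ell_2}z_{\ell_3}\,dx.
\]
Only terms with $\ell_3-\ell_2\le k$ occur. So for fixed $u$, this quadratic form has operator norm bounded uniformly in $L$.

Fix $d>k$, and apply \eqref{eq:X} with $4d$ in place of $K$. Thus $g=1+2f\sum_{\ell\le d}G_\ell$, and $\Pi$ now projects on $[4d,L]$. We have $\E\|Q\|^2\lesssim d^{2-\alpha}L^2$ by Lemma~\ref{lem:tensors}. Since $C_{\ell+j}/C_\ell=1+O_d(1/\ell)$ for $|j|\le d$, the squared Hilbert--Schmidt norm of $U_g-\Pi M_g$ is $O_d(\|g\|_\infty^2\log L)$. The multipoles of $X$ below $4d$ have mean square norm $O_d(1)$. Hence $\widetilde X=\Pi M_g\xi$ satisfies
\[
\limsup_{L\to\infty}L^{-2}\,\E\|X-\widetilde X\|^2\lesssim d^{2-\alpha}.
\]
Given $g$, the field $\widetilde X$ is centered Gaussian with covariance $\Pi M_{g^2}\Pi$. In particular $\E\|\widetilde X\|^2\lesssim L^2$, and $\Phi_u(\widetilde X)$ has conditional variance $O_{k,u}(\|g\|_\infty^4L^2)$. By \eqref{eq:schur}, its conditional mean is
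\[
\frac{\langle u,g^2\rangle}{2k+1}\sum_{4d\le\ell_2<\ell_3\le L}wh^2=\frac{\langle u,g^2\rangle}{2k+1}\,\frac{S_k}{4\sqrt{C_k}}\,(1+o(1)).
\]
Now $\langle u,(1+2fG)^2\rangle=4f\langle u,T\rangle=4f\sqrt{C_k}\langle u,X_k\rangle$. Letting $L\to\infty$ and then $d\to\infty$, we get
\[
\frac{\Phi_u(X)}{S_k}-\frac{f\langle u,X_k\rangle}{2k+1}\to0\quad\text{in probability}.
\]
Both terms are linear in $u$ and $\mathcal H_k$ has finite dimension, so we may take $u=X_k$. The contribution of $\ell_1=k$ to $\fh$ is thus $fp_k\|T_k\|^2/C_k+o_{\mathbb P}(1)$. By Lemma~\ref{lem:weights} and dominated convergence,
\[
\frac{p_k}{C_k}\to\frac{\omega_k}{\sum_{\ell\ge K}\omega_\ell(2\ell+1)C_\ell}.
\]
Summing over $k$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First, $W$ is well defined. The estimator is a continuous function of $G$ in the supremum norm. It is not constant on the mean-zero spherical polynomials, because its cubic part is non-zero. These polynomials lie in the support of the law of $G$, so $\Var\fh>0$.

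Theorem~\ref{thm:edge} holds along every sequence with $\delta\to0$. Hence there is $\delta_0>0$ such that $\dTV(W,Z)\asymp\delta$ whenever $\delta\le\delta_0$. For $\delta>\delta_0$ the upper bound is trivial. The remaining lower bound and the criterion both follow from this claim: \emph{if $L\to\infty$ and $W\to Z$ in law, then $\delta\to0$.}

Suppose the claim fails. Passing to a subsequence, we may assume that $\delta$ is bounded below, that $f\to f_0$, and that $K$ is constant or tends to infinity. The variables $W$ are tight and have variance one, so their means are bounded. Their degree is at most $6$, so all their moments converge to those of $Z$.

\emph{Case 1: $K\to\infty$.} By Proposition~\ref{prop:dec}, $S\Var\fh\lesssim(1+\lambda)^2+f^6S$ and $\E J\to4\E\overline{G^2}>0$. Therefore
\[
|\E W|\gtrsim\frac{|f|^3\sqrt S}{1+\lambda+|f|^3\sqrt S}\asymp\min\{1,\theta f^2K\},
\]
and so $\theta f^2K\to0$. If $f_0=0$, then $\delta\to0$, a contradiction. If $f_0\ne0$, then $\lambda K\to0$, that is, $S\to0$. By Theorem~\ref{thm:limits}(a) and convergence of moments,
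\[
\E W^4\to\frac{3\,\E\Upsilon^2}{(\E\Upsilon)^2},\qquad\Upsilon=\overline{(1+2f_0G)^6}\ge\bigl(1+4f_0^2\,\overline{G^2}\bigr)^3.
\]
The variable $\Upsilon$ is unbounded and hence not constant. The limit thus exceeds $3$, a contradiction.

\emph{Case 2: $K$ is constant and $f_0\ne0$.} We have
\[
\E\|\Pi_k(G+f_0G^2)\|^2=(2k+1)C_k+2f_0^2\sum_{a,b\ge1}C_aC_b\,h^2_{a,b,k}>(2k+1)C_k.
\]
By Theorem~\ref{thm:limits}(c), $\E\fh-f$ has a non-zero limit while $\Var\fh$ stays bounded. This contradicts $\E W\to0$.

\emph{Case 3: $K$ is constant and $f_0=0$.} Constants may now depend on $K$. By Proposition~\ref{prop:dec},
\[
\sqrt S(\fh-f)=I_3(t)+fI_2(D)+o(1+\lambda)\quad\text{in }L^2.
\]
By \eqref{eq:traces} and \eqref{eq:third}, the main term has variance of order $(1+\lambda)^2$, and its third moment has absolute value $\gtrsim\lambda+\lambda^3$. Since $\E W^3\to0$, we must have $\lambda\to0$. Then $W-I_3(t)\to0$ in $L^4$, so $\kappa\to0$. This contradicts Proposition~\ref{prop:kappa} and proves the claim.
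\end{proof}

\end{document}
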